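# On the Compressive Power of Deep Convex Networks for Class Boundaries and for the Functions That Define Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth, strongly convex surface over a $d$-dimensional cube needs about $N=\epsilon^{-d/2}$ facets to be approximated within $\epsilon$. For a sphere, a deep network that is convex by construction generates these facets with $O(\log(1/\epsilon))$ units. This paper studies how much compression such networks (input convex maxout networks) achieve on general surfaces. The answer depends on whether the network represents the surface as a class boundary or as a function.

For the boundary, $\epsilon^{-d/4}$ units are necessary and sufficient up to a logarithmic factor, and two hidden layers are enough. For the function, when $d\ge7$, the optimal number of units at polylogarithmic depth is
$$\epsilon^{-\frac{d(d-1)}{2(d+3)}}$$
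up to logarithmic factors. The saving over a plain list of facets is therefore less than $\epsilon^{-2}$, however large the dimension. For $d\ge6$, a polynomial gap between the two problems persists at unrestricted depth. The lower bounds place no restriction on the size of the weights. The bound for functions rests on a sparsification principle: the interpolation errors of the units of a convex network satisfy a recursion without cancellation, so each unit can use only a limited number of its weights.

## 1. Introduction

Deep piecewise linear (PWL) networks can generate many more facets than they have units. An, Bennamoun and Boussaid (2017) proposed to study this effect on class boundaries, observing that one boundary is the zero set of many functions of very different complexity. They called the number of facets the *boundary resolution*, estimated the resolution required by general convex boundaries, and constructed a network with $O(d\log(d/\epsilon))$ units for the sphere. Their construction depends on the symmetry of the sphere, and it leaves two questions. How far can depth compress a general convex boundary? Is a boundary really cheaper than the function that defines it?

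This paper addresses both questions for *convex networks*, in which each unit takes a maximum and the weights between units are nonnegative. The class contains maxout representations of polytopes, the sphere network of An et al., and the input convex rectifier networks of Amos, Xu and Kolter (2017). We consider boundaries $t=f(x)$, where $x\in[-1,1]^d$ and $f$ is smooth and strongly convex. Their resolution is of order $N=\epsilon^{-d/2}$. Our results are the following.

i) **The optimal size for class boundaries** (Sec. 4). Every such boundary is produced by a convex rectifier network with two hidden layers and $O(\sqrt N)$ units. In the worst case, no depth improves this by more than a logarithmic factor.

ii) **A limit on the compression of functions** (Sec. 5). Approximating $f$ itself at depth $L$ can require $N/(\rho L^2)$ units, up to logarithmic factors, where
$$\rho=\epsilon^{-2d/(d+3)}<\epsilon^{-2}.$$
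At unrestricted depth we obtain $N^{3/5}\rho^{-1/5}$, which exceeds $\sqrt N$ polynomially for every $d\ge6$.

iii) **A capacity bound that is nearly linear in the number of units** (Sec. 5). A convex network with $m$ units has of order $m^2$ weights. If its output is bounded, its metric entropy on a sample is nevertheless nearly linear in $m$ at any given depth and accuracy. No norm of the weights enters the bound.

iv) **A deep network that attains the limit** (Sec. 6). For $d\ge7$, every $f$ is approximated with $O((N/\rho)\log^6(1/\epsilon))$ units at depth $O(\log^2(1/\epsilon))$. The exponent of $N/\rho$ in ii) is thus exact.

Section 2 reviews earlier work and Section 3 defines the two approximation problems. Section 4 treats boundaries. Sections 5 and 6 give the lower and upper bounds for functions, and Section 7 states what remains open.

## 2. Related Work

The facet bound $\epsilon^{-d/2}$ goes back to Dudley (1974), and the metric entropy of convex functions has the same order (Bronshtein, 1976). The sphere network is closely related to the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski (2001). Rectifier networks without sign constraints approximate every $C^2$ function at constant depth with $\epsilon^{-d/4}$ units, up to a logarithmic factor (Lu et al., 2021).

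Chen, Shi and Zhang (2019) showed that input convex networks are universal for convex functions and can have exponentially more affine pieces than units. Lower bounds on the number of pieces (Liu, Hu and Peng, 2026; Park and Kim, 2026) therefore do not determine the number of units. Hertrich and Loho (2024) bounded the number of units from below by extension complexity, the size of the smallest linear program describing a polyhedron. Hertrich and Stargalla (2026) proved exponential separations between convex and unconstrained networks for exact computation in growing dimension. Bakaev and Yehudayoff (2026) studied the depth needed for approximation.

For our problem, neither parameter counting nor extension complexity can go beyond $\sqrt N$. A network of that size already has of order $N$ weights, and Section 4 yields a linear program of that size for an approximate epigraph. To our knowledge, no larger lower bound was known.

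Several of our tools are adapted from earlier work. Section 4.1 is a network version of the idea of merging distant facets, used for extension complexity by Shitov (2014) and by Kwan, Sauermann and Zhao (2022). Section 4.2 uses the discretisation argument of Rothvoß (2013). Section 5 uses Maurey's sampling method (Pisier, 1981) in a relative-error form (compare Langberg and Schulman, 2010). That method is usually applied to networks with bounded weight norms (Barron, 1993; Bartlett, 1998). Here convexity replaces the norm bound. The exponent $2d/(d+3)$ is familiar from shallow rectifier approximation and the theory of zonoids; see Bach (2017).

## 3. Convex Networks and the Resolution of Convex Boundaries

Throughout, $d\ge2$ is fixed, $Q=[-1,1]^d$, and $\epsilon$ is sufficiently small in terms of $d$. We write
$$N=\epsilon^{-d/2},\qquad \rho=\epsilon^{-2d/(d+3)},\qquad \lambda=\log(1/\epsilon).$$
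Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$. A number is *dyadic* if it is an integer power of two.

### 3.1 Convex Networks

A *convex network* with $m$ units is a sequence
$$z_j=\max\{p_j,q_j\},\qquad j=1,\dots,m,$$
in which each *branch* $p_j$ or $q_j$ is an affine function of the input plus a nonnegative combination of $z_1,\dots,z_{j-1}$. The output is $z_m$. The *depth* is the largest number of units in a chain in which each unit feeds the next. Every unit is a convex function of the input. Taking $q_j=0$ gives a rectifier, and taking $q_j=p_j$ gives a linear unit. A maximum of $T$ branches costs at most $T$ units and depth $O(\log 2T)$.

The sphere network of An et al. has this form. Its planar building block is $f_k=r\cos t_k$, where $r$ is the norm of the input, $\theta_k=\pi/2^k$ and $t_{k+1}=|t_k-\theta_{k+1}|$. With $g_k=r\cos(\theta_k-t_k)$, one has
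$$f_1=|x_1|,\quad g_1=|x_2|,\quad f_{k+1}=\frac{f_k+g_k}{2\cos\theta_{k+1}},\quad g_{k+1}=\max\{f_k,g_k\}.$$
When blocks are composed, the output of the previous block is nonnegative, so its absolute value need not be taken.

### 3.2 Two Approximation Problems

Let $\mathcal C_d$ be the set of $C^2$ functions $f:\mathbb R^d\to\mathbb R$ with $I\preceq\nabla^2f\preceq3I$.

- A network $g(x)$ *approximates the function* $f$ if $|g-f|\le\epsilon$ on $Q$.
- A network $\Phi(x,t)$ *approximates the boundary* $t=f(x)$ if, for all $x\in Q$, we have $\Phi(x,t)\le0$ when $t\ge f(x)$ and $\Phi(x,t)>0$ when $t\le f(x)-\epsilon$.

Let $M_{\rm fun}(\epsilon,L)$ and $M_{\rm bd}(\epsilon,L)$ be the least numbers of units with which convex networks of depth at most $L$ solve these problems for every $f\in\mathcal C_d$. We allow $L=\infty$.

An affine function can stay within $\epsilon$ of $f$ on a segment only if the segment has length at most $4\sqrt\epsilon$. Hence at least $cN$ facets are required, and tangent planes at a grid of mesh $c\sqrt\epsilon$ show that $CN$ suffice. By *compressive power* we mean the ratio of $N$ to the number of units.

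We will use some standard facts about tangent planes. Suppose $\mu I\preceq\nabla^2F\preceq3I$ with $\mu>0$, and let $F^*$ be the convex conjugate of $F$. The tangent plane of slope $y$ is $\ell_y(x)=y\cdot x-F^*(y)$. It touches $F$ at $x_y=\nabla F^*(y)$. Put $\Delta_y=F-\ell_y$. Since $\frac13I\preceq\nabla^2F^*\preceq\mu^{-1}I$, we have
$$\tfrac\mu2|x-x_y|^2\le\Delta_y(x)\le\tfrac32|x-x_y|^2,\qquad \tfrac13|y-y'|\le|x_y-x_{y'}|\le\tfrac1\mu|y-y'|.\tag{1}$$
Also $\nabla_y\Delta_y(x)=x_y-x$. If $y=\sum_vw_vv$ is a convex combination, then
$$\ell_y-\sum_vw_v\ell_v\ \text{ is a constant between }0\text{ and }\frac1{2\mu}\sum_vw_v|v-y|^2.\tag{2}$$

Finally, fix a smooth radial function $\beta:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$.

## 4. Required Number of Units for Convex Class Boundaries

### 4.1 A Network with Two Hidden Layers

A rectifier that reads both $x$ and $t$ can cut a small cap from the epigraph of $f$. Distant caps are disjoint, so one unit of the second layer can test one facet in each of many caps.

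**Lemma 1.** *The boundary of every $f\in\mathcal C_d$ is approximated by a convex network with $O(\sqrt N)$ rectifiers in two hidden layers, followed by a linear output unit.*

**Proof:** Use (1) and (2) with $F=f$ and $\mu=1$. Put
$$H=1/\lceil(d/\epsilon)^{1/4}\rceil,\qquad h=H^2,\qquad\theta=4dH^2.$$
Let $Y$ be the set of points of $h\mathbb Z^d$ within distance $\sqrt d\,h$ of $\nabla f(Q)$. Write each $y\in Y$ as $\sum_vw_vv$, using the multilinear interpolation weights of a cell of $H\mathbb Z^d$ containing $y$. By (2), $\sum_vw_v\ell_v=\ell_y-\gamma_y$ with $0\le\gamma_y\le dH^2/8$.

For each corner $v$ that occurs, the first layer has the unit
$$u_v=\max\{0,\ell_v(x)-t+\theta\}.$$
There are $O(H^{-d})$ such units. Define $S_y=\sum_vw_vu_v/(\theta-\gamma_y)$. Then
$$S_y\ge1+\frac{\ell_y(x)-t}{\theta-\gamma_y},\tag{3}$$
with equality when the units at all corners of the cell are active.

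Suppose $s=t-f(x)\ge0$, so that $u_v=\max\{0,\theta-\Delta_v(x)-s\}$. We claim that $S_y\le1$. This is clear if $\Delta_v(x)+s\ge\gamma_y$ at every corner. Otherwise some corner $v'$ has $\Delta_{v'}(x)+s<dH^2/8$. By (1), $|x-x_{v'}|\le\sqrt d\,H/2$, and so $|x-x_v|\le\frac32\sqrt d\,H$ at every corner. Thus $\Delta_v(x)+s\le\frac72dH^2<\theta$. Equality then holds in (3), which proves the claim.

Still assuming $s\ge0$, if $S_y>0$ then $\Delta_v(x)<\theta$ at some corner, and (1) gives $|x-x_y|<4\sqrt d\,H$. Hence $S_y$ and $S_{y'}$ cannot both be positive when $|y-y'|\ge24dH$.

Partition $Y$ into its $O((H/h)^d)$ residue classes $a$ modulo $24dH\mathbb Z^d$, and set
$$\Phi=\sum_a\max\Big\{0,\ \sum_{y\in a}S_y-1\Big\}.$$
We have shown that $\Phi=0$ when $t\ge f(x)$. Now let $x\in Q$ and $t\le f(x)-\epsilon$, and take $y\in Y$ nearest to $\nabla f(x)$. Then $\Delta_y(x)\le\frac38dh^2<\epsilon$, so $\ell_y(x)>t$. By (3), $\Phi>0$. Both layers have $O(H^{-d})=O(\sqrt N)$ units. ∎

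### 4.2 A Lower Bound at Every Depth

The following family is used here and in Section 5. Choose a dyadic $h\in[C_0\sqrt\epsilon,2C_0\sqrt\epsilon)$, where $C_0\ge3$ is a large constant, and let
$$X=h(\mathbb Z+\tfrac12)^d\cap\tfrac12Q,\qquad|X|=h^{-d}\asymp N.$$
For $\sigma\in\{-1,1\}^X$, define
$$f_\sigma(x)=|x|^2+4\epsilon\sum_{x'\in X}\sigma_{x'}\,\beta\big(4(x-x')/h\big).\tag{4}$$
At most one bump is nonzero at any point, and its contribution to the Hessian has norm at most $C\epsilon/h^2\le1$. Thus $f_\sigma\in\mathcal C_d$. Moreover $f_\sigma(x)=|x|^2+4\epsilon\sigma_x$ on $X$, while $f_\sigma(x)=|x|^2$ on $h\mathbb Z^d$.

**Lemma 2.** *If the boundary of every $f_\sigma$ is approximated by a convex network with $m$ units, then $m\ge c\sqrt{N/\lambda}$.*

**Proof:** We may assume $m\le N$. Let $\Phi$ be a network for $f_\sigma$. Since weights between units are nonnegative, $\Phi(P)\le0$ holds exactly when the system
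$$z_j\ge p_j,\qquad z_j\ge q_j,\qquad z_m\le0$$
has a solution in real variables $z_1,\dots,z_m$. Let $s(P,z)\in\mathbb R^r$, with $r=2m+2$, list the slacks of this system and the constant $1$.

Put $P_x=(x,|x|^2)$ for $x\in X$, and disregard the two constant choices of $\sigma$. If $\sigma_x=-1$, then $\Phi(P_x)\le0$. Call such a point *accepted*, and fix a slack vector $s_x\ge0$ for it.

If $\sigma_x=1$, a ball of radius $c\epsilon$ about $P_x$ misses the convex set $\{\Phi\le0\}$. So there is an affine function $A_x$ with unit gradient that is nonnegative on this set and has $A_x(P_x)=-c\epsilon$. By Farkas' lemma, $A_x(P)=b_x\cdot s(P,z)$ identically, for some $b_x\ge0$.

If a slack coordinate vanishes at all accepted points, set that coordinate of every $b_x$ to zero. Rescale the other coordinates so that their maxima over the accepted points are $1$. Every entry of $b_x$ is then at most the maximum of $A_x$ over the accepted points, which is at most $C$. The affine forms
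$$T_x(P,s)=A_x(P)-b_x\cdot s$$
therefore have bounded coefficients. They all vanish at $(P_{x'},s_{x'})$ for each accepted $x'$. In contrast, $T_x(P_x,s)\le-c\epsilon$ for all $s\ge0$.

Among these forms, choose a basis of their span with maximal volume. It has $k\le r+d+2$ members. By Cramer's rule, each $T_x$ is a combination of them with coefficients in $[-1,1]$. Consequently,
$$\min_{s\in[0,1]^r}\ \max_{T\text{ in the basis}}|T(P_x,s)|$$
is zero if $\sigma_x=-1$ and at least $c\epsilon/k$ if $\sigma_x=1$. The basis, with coefficients rounded to a sufficiently small constant multiple of $\epsilon/m^2$, thus determines $\sigma$. It is described by $O(m^2\lambda)$ bits, so $|X|\le Cm^2\lambda$. ∎

The two lemmas settle the boundary problem.

**Theorem 3.** *For every $3\le L\le\infty$,*
$$c\,\epsilon^{-d/4}\lambda^{-1/2}\le M_{\rm bd}(\epsilon,L)\le C\,\epsilon^{-d/4}.$$

## 5. Limit on the Compressive Power for Convex Functions

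The network of Lemma 1 uses of order $m^2$ weights to place $N$ facets. This section shows that, in high dimension, a network computing the function cannot use its weights so fully.

### 5.1 Sparsification of Convex Networks

In this subsection, $X$ and $V$ are arbitrary finite subsets of a Euclidean space. Let $\phi_v:X\to[0,1]$, for $v\in V$, satisfy
$$\sum_v\phi_v(x)=1,\qquad\sum_v\phi_v(x)\,v=x.$$
Let $\phi_{\min}$ be their smallest nonzero value. The *defect* of a function $z$ is
$$\mathcal Dz(x)=\sum_v\phi_v(x)z(v)-z(x),\qquad x\in X.$$
It is zero for affine functions and nonnegative for convex ones.

**Lemma 4.** *Let $z=\max\{p,q\}$ be a unit, where $p$ and $q$ give weights $c_k$ and $c_k'$ to the earlier units $z_k$. There are numbers $a_v,a_v'\ge0$ such that*
$$\mathcal Dz=\min\Big\{\sum_kc_k\mathcal Dz_k+\sum_va_v\phi_v,\ \ \sum_kc'_k\mathcal Dz_k+\sum_va'_v\phi_v\Big\}.$$

**Proof:** Put $a_v=z(v)-p(v)\ge0$. Then
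$$\sum_v\phi_vz(v)-p=\mathcal Dp+\sum_va_v\phi_v,\qquad\mathcal Dp=\sum_kc_k\mathcal Dz_k.$$
The same holds for $q$, and $\mathcal Dz$ is the smaller of the two expressions. ∎

The affine parts of the branches, which may be large and may cancel, have disappeared. Every remaining term is nonnegative. We will sample these terms under the following Harnack-type condition, where $R\ge1$:
$$\max_X\mathcal Dz\le R\min_X\mathcal Dz\quad\text{for every convex function }z.\tag{5}$$

Say that a network has *type $(G,u)$* if its units can be split into at most $G$ ordered groups so that each unit reads only the input, earlier groups, and at most $u$ units of its own group. A network of depth $L$ has type $(L,0)$. Grouping consecutive units shows that every network with $m$ units has type $(G,m/G)$ for each integer $G\ge1$.

**Lemma 5.** *Assume (5), let $0<\eta\le1$, and put $\Lambda=\log\big(2mR|X||V|/(\eta\phi_{\min})\big)$. There is a set $\mathcal E$ of functions on $X$ with*
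$$\log|\mathcal E|\le C\,m\,\big(|V|+u+RG^2\eta^{-2}\big)\,\Lambda^2,$$
*where $C$ is an absolute constant, that has the following property. For each convex network $g$ of type $(G,u)$ with at most $m$ units, some $\hat E\in\mathcal E$ satisfies*
$$e^{-\eta}\,\mathcal Dg\le\big(\max_X\mathcal Dg\big)\hat E\le e^{\eta}\,\mathcal Dg.$$

**Proof:** There is nothing to prove if $\mathcal Dg=0$. Discard the units whose defect is identically zero. For the others put $E_j=\mathcal Dz_j/\max_X\mathcal Dz_j$, so that $1/R\le E_j\le1$. By Lemma 4, each $E_j$ is the minimum of two nonnegative combinations of earlier $E_k$ and of the $\phi_v$. We simplify this recursion in two steps.

*Sampling.* Put $\xi=\eta/(2G)$. In a given branch, let $S=\sum c_kE_k$ be the part coming from earlier groups, and suppose $T=\sum c_k>0$. Draw $s$ independent indices $k_1,\dots,k_s$ with probabilities $c_k/T$, and put $S'=(T/s)\sum_iE_{k_i}$.

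At each point of $X$, the samples lie in $[0,1]$ and have mean at least $1/R$. By Chernoff's bound, $S'/S\notin[e^{-\xi},e^\xi]$ has probability at most $2\exp(-s\xi^2/(12R))$. So for some $s=O(RG^2\eta^{-2}\Lambda)$ there is a draw that succeeds on all of $X$. Fix such a draw for every branch and leave the other terms unchanged.

Let $E_j'$ be the functions computed by the new recursion. We claim that $E'_j/E_j\in[e^{-i\xi},e^{i\xi}]$ for units in group $i$. This follows by induction along the recursion. Terms from earlier groups carry a factor within $e^{\pm(i-1)\xi}$, and sampling contributes a further $e^{\pm\xi}$. Terms from the same group already satisfy the claim. Nonnegative sums and minima preserve it. In particular, $1/(2R)\le E_j'\le2$.

*Rounding.* Every nonzero value of a function $E'_k$ or $\phi_v$ is at least $\mu=\min\{\phi_{\min},1/(2R)\}$. Cap all coefficients at $2/\mu$. Wherever a capped term is nonzero, it exceeded $2$ before capping and is at least $2$ afterwards. Hence no $E_j'$ changes.

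Next round all coefficients up to multiples of
$$\delta=\frac{\eta}{8Rm(m+|V|)}.$$
Evaluated at the functions $E'_k$, a branch increases by at most $2(m+|V|)\delta$. This is at most $\eta/(2m)$ times its value. By induction, the functions $\hat E_j$ of the rounded recursion satisfy $E'_j\le\hat E_j\le e^{j\eta/(2m)}E'_j$. Its output has the required accuracy.

The final recursion has at most $2m$ branches. Each has at most $|V|+u+s$ terms, and each term is described by $O(\Lambda)$ bits. Let $\mathcal E$ be the set of outputs of all such recursions. ∎

### 5.2 The Lower Bound

We return to the set $X$ and the mesh $h$ of Section 4.2. Interpolation on a fine grid gives smooth functions a small defect, but it does not satisfy (5). Interpolation from the vertices of $Q$ satisfies (5), but its defects are large. A mixture of the two gives the sharp exponent.

Choose a dyadic $H\asymp\epsilon^{2/(d+3)}$, so that $h\le H\le\frac12$. Let $V$ consist of $H\mathbb Z^d\cap\frac12Q$ and the vertices of $Q$. For $x\in X$, define the weights $\phi_v(x)$ to be

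- $1-H^2$ times the multilinear weights of $x$ in its cell of $H\mathbb Z^d$, at the corners of that cell;
- $H^2$ times the multilinear weights $w_v(x)$ of $x$ in $Q$, at the vertices of $Q$;
- zero elsewhere.

Then $|V|\le CH^{-d}$ and $\phi_{\min}\ge\epsilon^{C}$.

**Lemma 6.** *These weights satisfy (5) with $R=3\cdot4^d/H$.*

**Proof:** After subtracting a supporting affine function at the origin, we may assume $z\ge0$ and $z(0)=0$. Let $\nu=\max_Qz$. This maximum is attained at a vertex.

A segment in $\frac12Q$ can be extended within $Q$ by $\frac12$ in the maximum norm. By convexity, $z$ is therefore $2\nu$-Lipschitz on $\frac12Q$ in that norm. The interpolation error within a cell is thus at most $2H\nu$, and the error from the vertices of $Q$ is at most $\nu$. Hence $\mathcal Dz\le3H\nu$.

For the lower bound, let $\ell$ be a supporting affine function of $z$ at $x$. We have $w_v(x)\ge4^{-d}$ and $\ell(0)\le0$. Summing over the vertices of $Q$ gives
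$$\sum_vw_v(x)z(v)-z(x)=\sum_vw_v(x)\big(z(v)-\ell(v)\big)\ge4^{-d}\Big(\sum_vz(v)-2^d\ell(0)\Big)\ge4^{-d}\nu.$$
The error within a cell is nonnegative, so $\mathcal Dz\ge4^{-d}H^2\nu$. ∎

**Theorem 7.** *For all $d\ge2$ and $L\ge1$,*
$$M_{\rm fun}(\epsilon,L)\ge\frac{c\,N}{\rho\,L^2\lambda^2}=\frac{c}{L^2\lambda^2}\,\epsilon^{-\frac{d(d-1)}{2(d+3)}}.$$
*For all $d\ge5$,*
$$M_{\rm fun}(\epsilon,\infty)\ge\frac{c\,N^{3/5}}{\rho^{1/5}\lambda^2}=\frac c{\lambda^2}\,\epsilon^{-\frac{d(3d+5)}{10(d+3)}}.$$

**Proof:** Suppose that each $f_\sigma$ in (4) is approximated by a network $g$ of type $(G,u)$ with at most $m\le N$ units. Write $f_0(x)=|x|^2$. Then
$$\mathcal Df_0(x)=\sum_v\phi_v(x)|v-x|^2\le\tfrac54dH^2.$$
Since $V\subset h\mathbb Z^d$, the functions $f_\sigma$ and $f_0$ agree on $V$. Therefore
$$\big|\mathcal Df_0(x)-\mathcal Dg(x)-4\epsilon\sigma_x\big|\le2\epsilon,\qquad x\in X.\tag{6}$$
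As $6\epsilon\le h^2\le H^2$, it follows that $\mathcal Dg\le3dH^2$.

Apply Lemma 5 with $\eta=\epsilon/(6dH^2)$. There are $\hat E\in\mathcal E$ and $b\ge0$ with $|b\hat E-\mathcal Dg|\le2\eta\cdot3dH^2=\epsilon$. By (6),
$$\sigma_x=\operatorname{sign}\big(\mathcal Df_0(x)-b\hat E(x)\big).$$
For fixed $\hat E$, varying $b$ produces at most $|X|+1$ such sign vectors. Thus $2^{|X|}\le(|X|+1)|\mathcal E|$.

Here $\Lambda=O(\lambda)$. The choice of $H$ makes both $|V|$ and $R\eta^{-2}\asymp H^3\epsilon^{-2}$ at most $C\rho$. We conclude that
$$N\le C\,m\,(u+G^2\rho)\,\lambda^2.\tag{7}$$
Taking $(G,u)=(L,0)$ proves the first bound.

For the second, take $G=\lceil(m/\rho)^{1/3}\rceil$ and $u=m/G$. If $m\ge\rho$, then (7) gives $N\le Cm^{5/3}\rho^{1/3}\lambda^2$, which implies the bound. If $m<\rho$, it gives $m\ge cN/(\rho\lambda^2)$. This also suffices, because $N\ge\rho^2$ when $d\ge5$. ∎

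### 5.3 Capacity and Margin

Lemma 5 also gives a general capacity bound with explicit dependence on the dimension.

**Corollary 8.** *Let $S\subset\mathbb R^k$ be a full-dimensional simplex with centroid $0$, let $X$ be a set of $n$ points in $\frac12S$, and let $0<\gamma\le1$. Consider the convex networks $g$ with at most $m$ units, depth at most $L$, and $|g|\le1$ on $S$. Their restrictions to $X$ have a $\gamma$-cover in the maximum norm whose cardinality has logarithm at most*
$$C\,k\,m\,L^2\gamma^{-2}\log^2(2kmn/\gamma),$$
*where $C$ is an absolute constant.*

**Proof:** Let the $\phi_v$ be the barycentric coordinates of $S$, so that $\phi_{\min}\ge1/(2k+2)$. For convex $z$, the defect $\mathcal Dz$ is nonnegative and concave on all of $S$. If $x\in\frac12S$, both $2x$ and $-x/k$ belong to $S$. Concavity then gives
$$\tfrac12\mathcal Dz(0)\le\mathcal Dz(x)\le(k+1)\mathcal Dz(0).$$
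So (5) holds with $R=2k+2$. Now write $g=\sum_vg(v)\phi_v-\mathcal Dg$, where $0\le\mathcal Dg\le2$. Apply Lemma 5 with $\eta=\gamma/16$, and round the $k+2$ numbers $g(v)$ and $\max_X\mathcal Dg$ to within $\gamma/12$. ∎

This shows what the compression in Lemma 1 must cost. Fix a simplex $S\subset\mathbb R^{d+1}$ such that $\frac12S$ contains the points $P_x$ of Section 4.2. Suppose that the boundary of each $f_\sigma$ is approximated by a network with $m$ units and depth $L$, normalised so that $|\Phi|\le1$ on $S$. Suppose also that $\Phi(P_x)\ge\gamma$ whenever $\sigma_x=1$. Any two of these networks differ by at least $\gamma$ at some $P_x$, so
$$N/m\le CL^2\gamma^{-2}\log^2(2mN/\gamma).$$
At a given depth, large compressive power on general boundaries therefore forces a small output margin.

## 6. Optimal Compression of Convex Functions by Deep Networks

The sphere network refines its facets by averaging neighbouring ones. By symmetry, a single constant corrects all the averages at once. For a general function, each facet needs its own correction. We first show how a few units can supply many corrections, and then carry out the refinement.

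In this section $d\ge7$. Choose dyadic numbers
$$H\asymp\epsilon^{2/(d+3)},\qquad\tau_0\asymp H/\lambda^2,\qquad h\asymp\sqrt\epsilon\ \text{ with }\ 3dh^2\le\epsilon.$$
Then $H^{d+3}\asymp h^4$. Put $\tau_j=2^{-j}\tau_0$ and define $J$ by $\tau_J=h$. We have $J\asymp\lambda$. Let $\kappa=1/(4J)$.

### 6.1 Corrections from One Shared Layer

Let $r=\sqrt d$, and let $(w,b)$ be uniformly distributed on $\Theta=S^{d-1}\times[-r,r]$. We say that a function $\varphi$ has *density* $\omega$ if
$$\varphi(x)-\mathbb E\big[\omega(w,b)\max\{0,w\cdot x-b\}\big]$$
is affine on $Q$. By Taylor's formula at $-r$, a smooth ridge average $\mathbb E_w[\psi_w(w\cdot x)]$ has density $2r\psi_w''(b)$. In particular, $|x|^2=d\,\mathbb E_w(w\cdot x)^2$ has the constant density $4rd$.

**Lemma 9.** *Let $h\le\tau\le\tau_0$. Let $x_1,\dots,x_n$ be $H/3$-separated points within distance $1$ of $Q$, and let $0\le\gamma_i\le d\tau^2$. Then*
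$$\kappa|x|^2+\sum_i\gamma_i\,\beta\big(200(x-x_i)/H\big)$$
*is the maximum of at most $2\lambda^6(\tau/h)^4$ functions, each having a density with values in $[0,C]$.*

**Proof:** Fourier inversion in polar coordinates gives $\beta(x)=\mathbb E_w[\psi(w\cdot x)]$, where
$$\psi(t)=c\int_{\mathbb R}|s|^{d-1}\hat\beta(|s|)\,e^{\mathrm ist}\,ds.$$
All derivatives of $\psi$ are bounded. One integration by parts shows that $|\psi''(t)|\le C/(1+|t|)$. Hence the bump $\beta_i(x)=\beta(200(x-x_i)/H)$ has a density $\omega_i$ that is $CH^{-3}$-Lipschitz and satisfies
$$|\omega_i(w,b)|\le\frac{CH^{-2}}{1+|b-w\cdot x_i|/H}.$$
A slab of width $H$ contains $O(H^{1-d})$ of the points. Summing over parallel slabs gives
$$\sum_i\omega_i(w,b)^2\le CH^{-(d+3)}\le Ch^{-4}.\tag{8}$$

Put $p=\lambda^{-4}(h/\tau)^4$. Let $\xi_1,\dots,\xi_n$ be independent, equal to $1$ and to $-1$ with probability $p/2$ each, and otherwise zero. The function $\varphi=\sum_i\xi_i\gamma_i\beta_i$ has density $\omega=\sum_i\xi_i\gamma_i\omega_i$.

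At a fixed point of $\Theta$, the terms of $\omega$ have mean zero and size at most $C\tau^2H^{-2}\le C\lambda^{-4}$. By (8), their total variance is at most $Cp\tau^4h^{-4}=C\lambda^{-4}$. Since $\kappa\asymp1/\lambda$, Bernstein's inequality gives
$$\Pr\big(|\omega(w,b)|>\kappa\big)\le2e^{-c\lambda^2}.$$
The Lipschitz constant of $\omega$ is $e^{O(\lambda)}$. A union bound over a net of size $e^{O(\lambda)}$ therefore shows that $\sup_\Theta|\omega|\le2\kappa$, except with probability $e^{-c\lambda^2}$. In that event $\kappa|x|^2+\varphi$ has a density in $[0,C]$.

Take $T=\lceil\lambda^2/p\rceil$ independent copies $\varphi_1,\dots,\varphi_T$. The probability that a given $i$ never receives $\xi_i=1$ is at most $e^{-\lambda^2/2}$. Both $n$ and $T$ are $e^{O(\lambda)}$. So there is an outcome in which all the density bounds hold and every $i$ receives the value $1$ at least once. The bumps are nonnegative and have disjoint supports, so $\max_t\varphi_t=\sum_i\gamma_i\beta_i$. ∎

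**Lemma 10.** *Suppose $e^{O(\lambda)}$ functions have densities in $[0,C]$. There is one set of $O(\epsilon^{-2}\lambda^4)$ rectifiers of the input such that each of these functions is within $\epsilon/(2J)$ on $Q$ of an affine function plus a nonnegative combination of the rectifiers.*

**Proof:** Draw $\lceil\epsilon^{-2}\lambda^4\rceil$ independent points of $\Theta$, and replace each expectation by its empirical mean. By Hoeffding's inequality, the error for one function at one point exceeds $\epsilon/(4J)$ with probability at most $2e^{-c\lambda^2}$. Both the expectations and the empirical means are $C$-Lipschitz in $x$. A union bound over the functions and over a net of $Q$ of mesh $c\epsilon/J$ completes the proof. ∎

### 6.2 Refinement of the Facets

Let $f\in\mathcal C_d$ and $F=f-\frac14|x|^2$. We use (1) and (2) for $F$, with $\mu=\frac12$. The quadratic removed from $f$ will be restored by the $J$ terms $\kappa|x|^2$ that come with Lemma 9.

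A *class of level $j$* is a coset $a$ of $H\mathbb Z^d$ in $\tau_j\mathbb Z^d$. There are $(H/\tau_j)^d$ such classes. By (1), the points $x_y$ with $y\in a$ are $H/3$-separated. Call $y$ *relevant* if $x_y$ is within distance $1$ of $Q$. To each level and each class we attach a function $G_a$ on $Q$.

At level $0$, let $G_a$ be the maximum of $\ell_y$ over the relevant $y\in a$.

At level $j\ge1$, the vectors $y/\tau_j$ with $y\in a$ share a parity vector $e\in\{0,1\}^d$. Put $y^\pm=y\pm\tau_je$ and $a^\pm=a\pm\tau_je$. Then $a^+$ and $a^-$ are classes of level $j-1$. By (2),
$$\tfrac12(\ell_{y^+}+\ell_{y^-})=\ell_y-\gamma_y,\qquad0\le\gamma_y\le d\tau_j^2.$$
With $\beta_y(x)=\beta(200(x-x_y)/H)$, define
$$G_a=\tfrac12(G_{a^+}+G_{a^-})+\sum_{y\in a}\gamma_y\beta_y.\tag{9}$$
Only relevant $y$ contribute on $Q$. Finally, set
$$\theta_j=H^2/400+2\sqrt d\,\tau_jH.$$
Since $\tau_0/H\to0$ as $\epsilon\to0$, we may assume $\theta_j\le H^2/200$.

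**Lemma 11.** *For each class $a$ of level $j$ and each $x\in Q$:*

*(a) $G_a(x)\ge\ell_y(x)$ whenever $y\in a$ and $|x-x_y|\le2\sqrt d\,\tau_j$;*

*(b) $F(x)-G_a(x)\ge\min\{\theta_j,\ \min_{y\in a}\Delta_y(x)\}$.*

**Proof:** Both statements are immediate at level $0$. Assume them at level $j-1$.

For (a), inequality (1) gives $|x-x_{y^\pm}|\le4\sqrt d\,\tau_j=2\sqrt d\,\tau_{j-1}$. So the average in (9) is at least $\ell_y(x)-\gamma_y$. Also $\beta_y(x)=1$, which proves (a).

For (b) we use two consequences of (1).

- At most one member $y$ of any class has $\Delta_y(x)\le H^2/200$. Indeed, this inequality forces $|x-x_y|<H/6$.
- If $y\in a$ and $\beta_y(x)\ne0$, then $|x-x_{y^\pm}|\le H/50$, and hence $\Delta_{y^\pm}(x)\le H^2/400$.

Suppose first that $\Delta_{y^+}(x)$ and $\Delta_{y^-}(x)$ both exceed $\theta_j$ for every $y\in a$. Then all bumps vanish at $x$, and $G_{a^\pm}(x)\le F(x)-\theta_j$ by induction. Thus (b) holds.

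Otherwise, for some $y\in a$, one of $\Delta_{y^\pm}(x)$ is at most $\theta_j$. For $v$ on the segment between $y^+$ and $y^-$, we then have
$$|\nabla_v\Delta_v(x)|=|x_v-x|\le H/6+4\sqrt d\,\tau_j\le H.$$
The segment has length at most $2\sqrt d\,\tau_j$. So both values $\Delta_{y^\pm}(x)$ are at most $\theta_j+2\sqrt d\,\tau_jH=\theta_{j-1}$.

By the first observation, $y^+$ and $y^-$ minimise $\Delta_\cdot(x)$ in their classes. The induction hypothesis gives $G_{a^\pm}(x)\le\ell_{y^\pm}(x)$. By the two observations together, no bump other than $\beta_y$ is nonzero at $x$. Therefore $G_a(x)\le\ell_y(x)$, and (b) follows. ∎

We now assemble the network.

**Accuracy.** By (b), every $G_a$ is at most $F$ on $Q$. Given $x\in Q$, take $y\in h\mathbb Z^d$ nearest to $\nabla F(x)$. Then $|x-x_y|\le\sqrt d\,h$. By (a) and (1),
$$F-\epsilon/2\le F-\tfrac32dh^2\le\max_{a\text{ of level }J}G_a\le F\quad\text{on }Q.\tag{10}$$

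At level $j$ put $Z_a=G_a+j\kappa|x|^2$. By (9) and Lemma 9, for $j\ge1$,
$$Z_a=\max_{1\le t\le T_j}\Big\{\tfrac12Z_{a^+}+\tfrac12Z_{a^-}+\varphi_{a,t}\Big\},\qquad T_j\le2\lambda^6(\tau_j/h)^4,\tag{11}$$
where each $\varphi_{a,t}$ has a density in $[0,C]$. There are $e^{O(\lambda)}$ of these functions in total. Replace each by its approximation from Lemma 10. The recursion (11) then becomes a convex network.

Each level adds an error of at most $\epsilon/(2J)$, and averages and maxima do not enlarge earlier errors. Since $J\kappa=\frac14$, inequality (10) shows that the maximum of the level-$J$ outputs is within $\epsilon$ of $f$ on $Q$.

**Size and depth.** The shared layer has $O(\epsilon^{-2}\lambda^4)$ units, and level $0$ has $O(\tau_0^{-d})=O(\rho\lambda^{2d})$. Both are $o(N/\rho)$, because $\rho<\epsilon^{-2}$ and $N/\rho\ge\epsilon^{-21/10}$ for $d\ge7$. The remaining levels and the final maximum use at most
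$$(H/h)^d+\sum_{j=1}^J(H/\tau_j)^d\,T_j\le(H/h)^d\Big(1+2\lambda^6\sum_{j=1}^J(h/\tau_j)^{d-4}\Big)\le C\lambda^6N/\rho$$
units. Each maximum has $e^{O(\lambda)}$ arguments, so the depth is $O(\lambda^2)$.

Combining this construction with Theorem 7 gives the main result.

**Theorem 12.** *Let $d\ge7$. There are constants $c,C>0$ such that, for all sufficiently small $\epsilon$ and all $L\ge C\log^2(1/\epsilon)$,*
$$\frac{c}{L^2\log^2(1/\epsilon)}\;\epsilon^{-\frac{d(d-1)}{2(d+3)}}\ \le\ M_{\rm fun}(\epsilon,L)\ \le\ C\log^6(1/\epsilon)\;\epsilon^{-\frac{d(d-1)}{2(d+3)}}.$$
*In particular, if also $L=\epsilon^{-o(1)}$, then $M_{\rm fun}(\epsilon,L)=\epsilon^{-\frac{d(d-1)}{2(d+3)}+o(1)}$.*

### 6.3 The Advantage of Representing the Boundary

The table lists worst-case sizes over $\mathcal C_d$ for $d\ge7$ at polylogarithmic depth, with logarithmic factors omitted.

| Representation | Units | Compressive power |
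|---|---|---|
| Maximum of affine functions | $\epsilon^{-d/2}$ | $1$ |
| Convex network for the function (Theorem 12) | $\epsilon^{-d/2+2d/(d+3)}$ | $\epsilon^{-2d/(d+3)}$ |
| Convex network for the boundary (Theorem 3) | $\epsilon^{-d/4}$ | $\epsilon^{-d/4}$ |

The cost of the function is the cost of the boundary raised to the power $2(d-1)/(d+3)$, which tends to $2$ as $d$ grows. By the upper bound of Lu et al. (2021), at least the same gap separates convex networks from unconstrained networks when both approximate the function.

## 7. Concluding Remarks

For convex networks, the distinction that An et al. drew between a class boundary and a function defining it changes the approximation exponent. A general smooth convex boundary can be compressed to the square root of its resolution, and two hidden layers achieve this. For the function, the gain at polylogarithmic depth is $\epsilon^{-2d/(d+3)}$ up to logarithmic factors, and this exponent stays below $2$ in every dimension.

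Three points are not settled here. At unrestricted depth, Theorems 7 and 12 only place the exponent for functions between $\frac{d(3d+5)}{10(d+3)}$ and $\frac{d(d-1)}{2(d+3)}$. The matching construction requires $d\ge7$. Finally, both upper bounds use the curvature assumptions in $\mathcal C_d$, so boundaries and functions with flat parts or corners may cost more.
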